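# Testing High-Dimensional U-Statistic Parameters via Symmetrizing Weights with Multiplier Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Jin calibrate a maximum of $q$ studentized $U$-statistics by a jackknife multiplier bootstrap and prove its validity for $\log q=O(n^\kappa)$, $\kappa<1/7$. Under unrestricted dependence, Gaussian approximation stops at the exponent $1/3$. We pass this limit with a modified, randomized statistic, built from weights that are close to one and have many vanishing odd moments. For sub-exponential kernels of fixed order, its bootstrap $p$-value is uniform under the null hypothesis up to an error smaller than every power of $n$. The error bound is the same for every $q$ and every dependence structure. If the kernels are also non-degenerate and the test is suitably tuned, the bootstrap distribution is consistent for every $\kappa<1/2$. For $q\ge n$ and $\kappa<1$, the test then also retains the detection threshold $\sqrt{2\log q}$ to first order. For $\kappa<1/7$, comparable sample sizes and a suitable block length, the two tests agree under the null hypothesis with probability tending to one.

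**Keywords:** high-dimensional testing; $U$-statistic; multiplier bootstrap; sign flipping; moment matching

**MSC:** 62F03; 62G09; 62H15

## 1. Introduction

Comparing the means, covariances or rank correlations of many variables amounts to testing a long vector of parameters, each estimated by a $U$-statistic. Zhang and Jin [1] use the largest studentized coordinate and calibrate it by applying the Gaussian multiplier bootstrap of [2] to jackknife pseudo-values. Their main theorem gives consistency for sub-exponential, non-degenerate kernels when $\log q=O(n^\kappa)$ with $\kappa<1/7$. Related bootstraps for $U$-statistics appear in [3,4].

For sums with unrestricted covariance, the results of [2] were improved in [5–7]. Chernozhukov, Chetverikov, Kato and Koike [8] obtained the sharp Gaussian approximation rate $n^{-1/2}\log^{3/2}q$ for bounded observations. They showed that even symmetry does not improve it. The range $\log q=o(\sqrt n)$ is available when third moments cancel and pairwise correlations stay away from one [9].

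For studentized maxima, Das [10] obtains higher-order coverage under additional assumptions. Wu, Guo and Zhou [11] obtain relative error bounds, with applications to $U$-statistics. These error bounds grow with the dimension.

Two approaches avoid dimension restrictions. Sign flipping is exact, but requires symmetric observations [12]. Sample splitting reduces calibration to a univariate central limit theorem [13], and inherits the accuracy of that theorem.

In this paper we reweight the data so that sign flipping becomes almost exact without symmetry. Our results concern this modified statistic, since the original test has the wrong size once $\log q\asymp n^{1/3}$ (Remark 2). For sub-exponential kernels of fixed order and arbitrary dependence between coordinates, we prove the following.

* The size error is at most $C\exp(-c\log^2n)$, uniformly in the dimension, the level and the number of bootstrap draws. Degenerate kernels and unbalanced samples are allowed.
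* For non-degenerate kernels and logarithmic tuning parameters, the bootstrap distribution is consistent when $\log q=o(\sqrt n/\log^{13}n)$. The first-order power guarantee of [1] holds when $q\ge n$ and $\log q=o(n/\log^{18}n)$.
* Under the assumptions of [1] and with a suitable block length, the new test is asymptotically equivalent to theirs under the null hypothesis. Under any alternatives, it asymptotically rejects whenever theirs rejects at a fixed smaller level.

Several ingredients have precedents. Weights that reduce skewness are used to improve limit approximations in [14–16]. Lindeberg replacement for a soft maximum appears in [17], and with higher-order moment matching in [5]. Logistic smoothing is a proof device in [8]. Blocking gives an incomplete $U$-statistic [18], and prepivoting is due to Beran [19]. Our contribution is to combine weights that cancel arbitrarily many odd moments with a rejection probability that is holomorphic on a domain whose radius does not depend on $q$.

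Section 2 defines the test, Section 3 states its properties, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2. Methodology

For $\gamma=1,2$, let $X_{\gamma,1},\dots,X_{\gamma,n_\gamma}$ be two independent i.i.d. samples. Let $\Phi=(\Phi_1,\dots,\Phi_q)^\top$ be a vector of symmetric integrable kernels of order $m$, and put $u_\gamma=\mathbb E\,\Phi(X_{\gamma,1},\dots,X_{\gamma,m})$. We test $H_0:\Delta=0$ in two settings.

(i) One sample: $\Delta=u_1-u_0$ for a given $u_0$, and $n=n_1$. Only $\gamma=1$ occurs below.

(ii) Two samples: $\Delta=u_1-u_2$, and $n=\min(n_1,n_2)$.

Choose integers $k$ and $\tau$ with $\max(m,4)\le k\le\sqrt n$ and $\tau\ge\log^2n$. Write $L=\log(2qn)$.

**Blocks.** Put $J=\lfloor n/k\rfloor$, $N_0=\lceil J/k\rceil$ and $N=J-N_0$. Take $J$ disjoint blocks of size $k_\gamma=\lfloor n_\gamma/J\rfloor$ from sample $\gamma$. Let $U_{\gamma,j}$ be the $U$-statistic vector of block $j$, which is also the mean of that block's jackknife pseudo-values. With $U_{2,j}=u_0$ in the one-sample case, set
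$$W_j=\sqrt{n/J}\,(U_{1,j}-U_{2,j}),\qquad Y_{js}=\max\{-\tau,\min(W_{js},\tau)\}.$$
The last $N_0$ blocks provide the scales
$$\hat\sigma_s^2=\max\Big\{\tau^{-2},\ N_0^{-1}\sum_{j>N}Y_{js}^2\Big\}.$$

**Weights.** Put $h=\tau\sqrt k$. Let $a$ take the value $1$ and the values $(-1)^\nu\nu h$, $1\le\nu\le\tau$, with probabilities proportional to $1$ and to
$$\pi_\nu=\frac1{(\nu h)^3}\prod_{1\le i\le\tau,\ i\ne\nu}\left|\frac{i^2h^2-1}{i^2h^2-\nu^2h^2}\right|,$$
respectively. Draw independent copies $a_1,\dots,a_N$, independently of the data, and define $x_j\in\mathbb R^q$ by
$$x_{js}=\frac{a_jY_{js}}{\sqrt N\,\hat\sigma_s}.$$
Then
$$\|x_j\|_\infty\le|a_j|\tau^2/\sqrt N\le\delta:=\tau^4\sqrt{k/N}.\tag{1}$$

**Statistic and bootstrap.** Let $\eta=3\delta$, so that $\eta\asymp\tau^4k/\sqrt n$. The soft maximum
$$S(t)=\eta\log\sum_{s=1}^q\big(e^{t_s/\eta}+e^{-t_s/\eta}\big)$$
is convex, is $1$-Lipschitz for $\|\cdot\|_\infty$, and satisfies
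$$\|t\|_\infty\le S(t)\le\|t\|_\infty+\eta L.\tag{2}$$
Let $\varepsilon_j^b$, $b\ge1$, be uniform random signs, and put $\varepsilon_j^0=1$. Let $\zeta^0,\zeta^1,\dots$ have the logistic distribution function $\ell(w)=(1+e^{-w})^{-1}$. All these variables are independent of each other and of $\mathcal D$, the data together with the weights. Set
$$S^b=S\Big(\sum_{j\le N}\varepsilon_j^bx_j\Big),\qquad T^b=S^b+\eta\zeta^b.$$
The test statistic is $T=T^0$, and its bootstrap distribution function is $\hat F(z)=\mathbb P(T^1\le z\mid\mathcal D)$. With $B\ge1$ draws, the $p$-value and the test are
$$\hat P=\frac1{B+1}\sum_{b=0}^B\ell\Big(\frac{S^b-T}{\eta}\Big),\qquad\phi_\alpha=\mathbf 1\{\hat P\le\alpha\}.$$

**Remark 1.** The summands are not recentered at their sample mean. The null hypothesis removes their first moments, up to the clipping error. The weights remove all their mixed moments of orders $3,5,\dots,2\tau+1$.

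## 3. Theoretical Analysis

Let $\Psi_\gamma=\Phi(X_{\gamma,1},\dots,X_{\gamma,m})-u_\gamma$ and $g_\gamma(X_{\gamma,1})=\mathbb E(\Psi_\gamma\mid X_{\gamma,1})$.

**Assumption 1.** $\mathbb E\exp(|\Psi_{\gamma,s}|/K)\le2$ for all $\gamma$ and $s$.

**Assumption 2.** $\mathbb E\,g_{\gamma,s}^2(X_{\gamma,1})\ge b_0>0$ for all $\gamma$ and $s$.

These are the tail condition of [1] and the coordinatewise case of its non-degeneracy condition. Neither restricts the dependence between coordinates. The distributions and $q$ may vary with $n$, while $m,K,b_0$ stay fixed. Positive constants $c,C$ depend only on $m$, $K$ and, when Assumption 2 is imposed, $b_0$.

The first theorem gives bootstrap validity in two forms: for the prepivoted statistic $\hat F(T)$ in every dimension, and for $T$ itself.

**Theorem 1.** *Suppose that $H_0$ and Assumption 1 hold.*

*(i) For every $q\ge1$, almost surely,*
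$$\sup_{0\le z\le1}\Big|\mathbb P\big(\hat F(T)\le z\big)-\mathbb P\big(\hat F(T^1)\le z\mid\mathcal D\big)\Big|\le Ce^{-c\tau}.$$

*(ii) If Assumption 2 also holds, then*
$$\mathbb E\sup_{z\in\mathbb R}\Big|\mathbb P(T\le z)-\mathbb P(T^1\le z\mid\mathcal D)\Big|\le C\Big(\frac{\tau^6kL}{\sqrt n}\Big)^{2/7}.$$

For $\tau=\lceil\log^2n\rceil$ and $k=\lceil\log n\rceil$, the bound in (ii) vanishes when $\log q=o(\sqrt n/\log^{13}n)$. This needs neither a correlation gap nor a condition on third moments.

The size bound also holds for finitely many bootstrap draws.

**Theorem 2.** *Under $H_0$, for all $q\ge1$, $B\ge1$ and $\alpha\in(0,1)$,*
$$|\mathbb P(\phi_\alpha=1)-\alpha|\le e_n:=N\Big\{4^{-\tau}+\tau^{-1}\max_s\mathbb E(|W_{1s}|-\tau)_+\Big\}.$$
*Under Assumption 1, $e_n\le Ce^{-c\tau}$.*

To describe the power, put
$$V=\sum_\gamma\frac n{n_\gamma}m^2\operatorname{Cov}g_\gamma(X_{\gamma,1}),\qquad v_s^2=V_{ss},\qquad d_s=\frac{\sqrt n\,\Delta_s}{v_s}.$$

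**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\alpha$ is fixed, $n,k,B\to\infty$ and $\eta\sqrt L\to0$. Then $\mathbb P(\phi_\alpha=1)\to1$ whenever*
$$\frac{\|d\|_\infty-\sqrt{2\log q}}{1+\sqrt{L/k}+\eta L}\to\infty.$$

The denominator is $o(\sqrt L)$. For $q\ge n$, it therefore suffices that $\|d\|_\infty\ge(1+\epsilon)\sqrt{2\log q}$ for a fixed $\epsilon>0$. With the logarithmic tuning above, $\eta\sqrt L\to0$ means $\log q=o(n/\log^{18}n)$.

We next compare the two procedures. Let $\hat\Delta$ be the complete $U$-statistic estimator of $\Delta$, and let $\hat V$ be the jackknife estimator of $V$. The statistic of [1] is
$$T^{\rm ZJ}=\max_s\sqrt n\,|\hat\Delta_s|/\hat V_{ss}^{1/2}.$$
Its test $\phi_\alpha^{\rm ZJ}$ rejects when $T^{\rm ZJ}>\hat t_\alpha$. Here $\hat t_\alpha$ is the empirical $(1-\alpha)$-quantile of $B$ studentized Gaussian multiplier maxima of the centered pseudo-values.

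**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, that $\log q=O(n^\kappa)$ for some $\kappa<1/7$, and that $n_1\asymp n_2$ in the two-sample case. Let $n,B\to\infty$, with $L^2=o(k)$ and $\tau^6kL^{3/2}=o(\sqrt n)$. Then, for fixed $0<\alpha'<\alpha<1$ and any sequence of values of $\Delta$,*
$$\mathbb P(\phi^{\rm ZJ}_{\alpha'}=1,\ \phi_\alpha=0)\to0.$$
*Under $H_0$, moreover, $\mathbb P(\phi^{\rm ZJ}_\alpha\ne\phi_\alpha)\to0$.*

The choice $\tau=\lceil\log^2n\rceil$, $k=\lceil L^2\log n\rceil$ meets the tuning conditions for every $\kappa<1/7$.

**Remark 2.** The original test has no dimension-free size guarantee. Take a one-sample mean test with i.i.d. sub-exponential coordinates of mean zero, variance one and third moment $\kappa_3\ne0$. Let $2\log q\sim n^{1/3}$. By [20], for $x\sim n^{1/6}$ the ratio of the two-sided tail of Student's statistic to the normal tail tends to $\cosh(\kappa_3/3)$. By Šidák's inequality, the conditional bootstrap quantiles are at most those of the maximum of $q$ independent absolute standard normal variables. As $n,B\to\infty$, the lower limit of the size is thus at least $1-(1-\alpha)^{\cosh(\kappa_3/3)}>\alpha$.

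## 4. Discussion

Cancelling odd moments allows a direct comparison between the statistic and its sign-flipped version. Theorems 1–3 use no Gaussian approximation, so the lower bounds in [8] do not apply to them.

The test depends on auxiliary randomness and on the allocation of observations to blocks. The logarithmic factors have not been optimized, and they make $\eta$ large at ordinary sample sizes. We therefore make no claim about power in small samples and report no numerical study. We also do not claim that either exponent, $1/2$ or $2/7$, in Theorem 1(ii) is optimal.

## Appendix A. Proofs of the Main Theorems

### Appendix A.1. Useful Lemmas

Write $\mu=\mathbb EW_1=\sqrt{n/J}\,\Delta$ and $\omega_s^2=\mathbb EY_{1s}^2$. Let $\mathbb E^*$ denote expectation given $\mathcal D$, and let $\|\cdot\|_{\psi_1}$ be the sub-exponential norm. We repeatedly use
$$N\ge J/2,\qquad N/J=1+O(1/k),\qquad N_0\ge N/k,$$
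and the fact that $e^{-c\tau}$ decays faster than every power of $n$.

**Lemma A1.** *We have $\mathbb Ea^r=0$ for $r=3,5,\dots,2\tau+1$. Moreover,*
$$|\mathbb Ea-1|\le1/k,\qquad\mathbb E(a-1)^2\le8/\sqrt k,\qquad|\mathbb Ea^2-1|\le9/\sqrt k.$$

**Lemma A2.** *Let $\Omega=\{y\in\mathbb C^{B+1}:\max_b|\operatorname{Im}y_b|<\pi/4\}$ and $\alpha\in(0,1)$. For real $y$, let $\theta(y)$ be the unique real solution of*
$$\sum_{b=0}^B\ell(y_b-\theta)=\alpha(B+1).\tag{A1}$$
*Then $\varphi(y)=\ell(y_0-\theta(y))$ extends holomorphically to $\Omega$, with $|\varphi|\le1$.*

**Lemma A3.** *Let $f:(\mathbb R^q)^N\to\mathbb R$ be measurable. Suppose that in each argument, with the others fixed and real, $f$ extends holomorphically to $\{z\in\mathbb C^q:\|z\|_\infty<2\delta\}$ with modulus at most one. Under $H_0$, for uniform independent signs $\varepsilon_j$ independent of $\mathcal D$,*
$$|\mathbb Ef(x_1,\dots,x_N)-\mathbb Ef(\varepsilon_1x_1,\dots,\varepsilon_Nx_N)|\le e_n.$$

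**Lemma A4.** *Under Assumption 1, $\|W_{1s}-\mu_s\|_{\psi_1}\le C$. If Assumption 2 also holds and $n$ is large, then for every $\Delta$ we have $\min_s\omega_s\ge c$ and the following.*

*(a) If $|\mu_s|,|\mu_{s'}|\le1$, then $\mathbb E(W_{1s}-Y_{1s})^2\le Ce^{-c\tau}$ and $\mathbb EY_{1s}Y_{1s'}=V_{ss'}+\mu_s\mu_{s'}+O(1/k)$.*

*(b) If $|\mu_s|>1$, then $|\mathbb EY_{1s}|\ge c\,\omega_s$.*

*(c) If $\eta\sqrt L$ is sufficiently small, there is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $s$,*
$$\Big|\frac{\hat\sigma_s}{\omega_s}-1\Big|+\Big|\sum_{j\le N}x_{js}^2-\mathbb Ea^2\Big|\le C\eta\sqrt L,\qquad\frac12\le\sum_{j\le N}x_{js}^2\le6.$$

The last lemma is a smoothed Rademacher counterpart of Gaussian anti-concentration [21]. Related inequalities for polytopes appear in [22].

**Lemma A5.** *If $1/2\le\sum_jx_{js}^2\le6$ for all $s$, then $\sup_z\hat F'(z)\le C\sqrt L$.*

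### Appendix A.2. Proofs of the Lemmas

**Proof of Lemma A1.** Let $Q_1,\dots,Q_\tau$ be the Lagrange basis polynomials for the nodes $\nu^2h^2$. The sign of $Q_\nu(1)$ is $(-1)^{\nu-1}$, and $\pi_\nu=|Q_\nu(1)|/(\nu h)^3$. For $r=2i+3$ with $0\le i\le\tau-1$, exactness of interpolation gives
$$\sum_\nu\pi_\nu\big((-1)^\nu\nu h\big)^r=-\sum_\nu Q_\nu(1)(\nu^2h^2)^i=-1.$$
This cancels the contribution of the atom at $1$. Further,
$$|Q_\nu(1)|\le\prod_{i\ne\nu}\frac{i^2}{|i^2-\nu^2|}=\frac{2(\tau!)^2}{(\tau-\nu)!\,(\tau+\nu)!}\le2.$$
Hence $\mathbb E|a-1|\le4\sum_\nu(\nu h)^{-2}\le1/k$ and $\mathbb E(a-1)^2\le8\sum_\nu(\nu h)^{-1}\le8/\sqrt k$. The last bound follows because $k\ge4$. ∎

**Proof of Lemma A2.** On the strip $|\operatorname{Im}w|<\pi/2$, the function $\ell$ is holomorphic, and $|\ell|\le1$ because $\operatorname{Re}e^{-w}>0$. Also,
$$\operatorname{Im}\ell(w)=\frac{e^{-\operatorname{Re}w}\sin(\operatorname{Im}w)}{|1+e^{-w}|^2}$$
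has the sign of $\operatorname{Im}w$.

For $y\in\Omega$, consider $\Lambda_y(\theta)=\sum_b\ell(y_b-\theta)-\alpha(B+1)$ on $|\operatorname{Im}\theta|\le\pi/4$. On either boundary line, the terms of the sum have nonzero imaginary parts of one sign, so $\Lambda_y\ne0$. As $\operatorname{Re}\theta\to\pm\infty$, $\Lambda_y$ tends to nonzero constants, locally uniformly in $y$. By the argument principle, its number of zeros in the strip, counted with multiplicity, is locally constant in $y$. It is therefore constant on the connected set $\Omega$.

For real $y$, all zeros are real and $\Lambda_y'<0$ on the real line, so this number is one. The implicit function theorem shows that the unique simple zero $\theta(y)$ is holomorphic on $\Omega$. Finally, $|\operatorname{Im}(y_0-\theta(y))|<\pi/2$, which gives $|\varphi|\le1$. ∎

**Proof of Lemma A3.** Condition on the last $N_0$ blocks, so that the $x_j$ are independent. Replace $x_j$ by $\varepsilon_jx_j$ one index at a time.

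At step $j$, fix the other arguments and expand $f=\sum_{r\ge0}f_r$ into homogeneous polynomials in the $j$th argument. Cauchy's estimate for $w\mapsto f(wz)$ gives
$$|f_r(z)|\le\big(\|z\|_\infty/(2\delta)\big)^r.$$
By (1), the series converges uniformly on the supports of $x_j$ and $-x_j$. The step therefore changes the expectation by $\sum_{r\text{ odd}}\mathbb Ef_r(x_j)$.

Since $a_j$ is independent of $x_j/a_j$, we have $\mathbb Ef_r(x_j)=\mathbb Ea^r\cdot\mathbb Ef_r(x_j/a_j)$. By Lemma A1, this vanishes for odd $r$ with $3\le r\le2\tau+1$. The higher terms sum in absolute value to at most $\sum_{r\ge2\tau+3}2^{-r}\le4^{-\tau}$. For the linear term, $\mathbb EW_1=0$ gives
$$|f_1(\mathbb Ex_j)|\le\frac{\|\mathbb Ex_j\|_\infty}{2\delta}\le\frac{\max_s|\mathbb EY_{1s}|}{\tau}\le\frac{\max_s\mathbb E(|W_{1s}|-\tau)_+}{\tau}.$$
Summing over the $N$ steps proves the lemma. ∎

**Proof of Lemma A4.** Hoeffding's representation writes $U_{\gamma,j}$ as an average of means of $\lfloor k_\gamma/m\rfloor$ independent terms. Bernstein's inequality and convexity of the norm give $\|U_{\gamma,j,s}-u_{\gamma,s}\|_{\psi_1}\le C/\sqrt{k_\gamma}$. The first claim follows from $n/J\le2k\le2k_\gamma$.

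Hoeffding's decomposition gives
$$W_j-\mu=G_j+R_j,\qquad G_j=\sqrt{n/J}\sum_\gamma(-1)^{\gamma-1}\frac m{k_\gamma}\sum_{i\in\text{block }j}g_\gamma(X_{\gamma,i}).\tag{A2}$$
Here $R_j$ is uncorrelated with $G_j$, $\operatorname{Var}R_{js}\le C/k$, and $\|R_{js}\|_{\psi_1}\le C$. Since $1\le n_\gamma/(Jk_\gamma)\le1+1/k$, we obtain $\operatorname{Cov}W_1=V+O(1/k)$ entrywise and $\operatorname{Var}W_{1s}\ge v_s^2\ge c$. The exponential tail bound now gives (a), and also $\omega_s\ge c$ when $|\mu_s|\le1$.

For (b), assume by symmetry that $\mu_s>1$, and put $M=\min(\mu_s,\tau)$. Clipping is a contraction, so $\omega_s\le M+C\le CM$. Clipping is also monotone. Comparing $W_{1s}$ with $W_{1s}-\mu_s+M/2$ therefore gives
$$\mathbb EY_{1s}\ge M/2-Ce^{-c\tau}\ge M/3.$$
This proves (b), and $\omega_s\ge1/3$ in this case.

For (c), the variables $Y_{js}^2$ and $a_j^2Y_{js}^2$ have means bounded below and are bounded by $\tau^2$ and $\tau^6k$, respectively. Both $\tau^2/N_0$ and $\tau^6k/N$ are at most $\eta^2$. Apply Bernstein's inequality to the average of $Y_{js}^2$ over $j>N$ and to that of $a_j^2Y_{js}^2$ over $j\le N$. With probability at least $1-1/n$, all $2q$ averages have relative error at most $C\eta\sqrt L$. The floor $\tau^{-2}$ is then inactive. Since $9/16\le\mathbb Ea^2\le11/2$, (c) follows. ∎

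**Proof of Lemma A5.** Replace each $x_j$ by $(x_j,-x_j)\in\mathbb R^{2q}$, so that $S(t)=\eta\log\sum_{s\le2q}e^{t_s/\eta}$. Then $p=\nabla S$ is a probability vector. Put $\chi(t)=\ell((S(t)-z)/\eta)$. With $t=\sum_j\varepsilon_jx_j$,
$$\hat F'(z)=\eta^{-1}\mathbb E^*[\chi(1-\chi)].$$
The derivative of $\chi\,p\cdot x$ in the direction $x$ equals
$$\frac{\chi(1-\chi)}\eta(p\cdot x)^2+\frac\chi\eta\Big\{\sum_sp_sx_s^2-(p\cdot x)^2\Big\}\ \ge\ \frac{\chi(1-\chi)}\eta\sum_sp_sx_s^2,$$
because the expression in braces is nonnegative.

Moving $t$ by at most $\eta$ in the maximum norm changes $\chi(1-\chi)$ by a factor at most $e$, and each $p_s$ by a factor at most $e^2$. Integrating the derivative as $\varepsilon_j$ runs from $-1$ to $1$ thus gives
$$\mathbb E^*[\varepsilon_j\chi\,p\cdot x_j]\ge e^{-3}\eta^{-1}\mathbb E^*\Big[\chi(1-\chi)\sum_sp_sx_{js}^2\Big].$$
Summing over $j$ and using the sub-Gaussian maximal inequality, we obtain
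$$\tfrac12e^{-3}\hat F'(z)\le\mathbb E^*[\chi\,p\cdot t]\le\mathbb E^*\|t\|_\infty\le\sqrt{12L}.\qquad∎$$

### Appendix A.3. Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Put $y=(S^0,\dots,S^B)/\eta$. The test rejects exactly when $T\ge\hat c:=\eta\,\theta(y)$. Integrating over $\zeta^0$ gives
$$\mathbb P(\phi_\alpha=1\mid\mathcal D)=\mathbb E^*\varphi(y)=:f(x_1,\dots,x_N).$$

Let one argument $x_j$ be complex, with $\|x_j\|_\infty<2\delta$. Every exponential in the definition of $S^b$ then has argument in $(-2/3,2/3)$. So does their sum, whatever the number of terms. With the principal logarithm, $y$ is therefore holomorphic in $x_j$, and it lies in $\Omega$ because $2/3<\pi/4$. By Lemma A2, the finite average $f$ satisfies the hypothesis of Lemma A3.

After each $x_j$ is replaced by $\varepsilon_jx_j$, the sign vectors in $S^0,\dots,S^B$ become $\varepsilon,\varepsilon\varepsilon^1,\dots,\varepsilon\varepsilon^B$. These are independent and uniform, so $y$ is exchangeable. Since $\theta$ is symmetric, (A1) yields
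$$\mathbb Ef(\varepsilon_1x_1,\dots,\varepsilon_Nx_N)=\alpha.$$
Lemma A3 gives the first claim. Under Assumption 1, Lemma A4 gives $e_n\le Cne^{-c\tau}$. The factor $n$ is absorbed by changing the constants, since $\tau\ge\log^2n$. ∎

**Proof of Theorem 1(i).** The function $\hat F$ is continuous, so $\hat F(T^1)$ is conditionally uniform. As $B\to\infty$, $\hat P\to1-\hat F(T)$ almost surely. The bound in Theorem 2 is uniform in $B$ and $\alpha$, and hence passes to the limit. ∎

**Proof of Theorem 1(ii).** Lemma A3 applies to $f=\ell((z-S(\sum_jx_j))/\eta)$, by the holomorphic extension just described. Thus
$$\sup_z|\mathbb P(T\le z)-\mathbb E\hat F(z)|\le e_n.$$
Put $\rho=\tau^2\eta L\asymp\tau^6kL/\sqrt n$. It remains to prove
$$\mathbb E\sup_z|\hat F(z)-\mathbb E\hat F(z)|\le C\rho^{2/7}.\tag{A3}$$
We prove (A3) for arbitrary $\Delta$. We may assume that $\rho$ is small, which makes $n$ large and Lemma A4(c) applicable.

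Let $\epsilon=\rho^{2/7}$ and $\beta=\epsilon/\sqrt L$. Define $\tilde F(z)=\mathbb P(T^1+\beta\zeta'\le z\mid\mathcal D)$, where $\zeta'$ is another independent logistic variable. Lemmas A4(c) and A5 give
$$\mathbb E\sup_z|\tilde F(z)-\hat F(z)|\le C\epsilon+1/n\le C\epsilon.\tag{A4}$$
For fixed $z$, write $\tilde F(z)=\mathbb E^*\psi(S(t))$, where $t=\sum_j\varepsilon_jx_j$, $|\psi'|\le\beta^{-1}$ and $|\psi''|\le\beta^{-2}$. We bound its variance by the Efron–Stein inequality.

*Blocks $j\le N$.* Replace $x_j$ by zero, and put $S_j=S(t-\varepsilon_jx_j)$. By convexity, $S(t)-S_j$ has a nonnegative average over $\varepsilon_j$ and is at most $\varepsilon_j\nabla S(t)\cdot x_j$. Since $S_j$ does not involve $\varepsilon_j$, Taylor's formula at $S_j$ bounds the absolute change in $\tilde F(z)$ by
$$\beta^{-1}w_j+\beta^{-2}\|x_j\|_\infty^2,\qquad w_j=\mathbb E^*[\varepsilon_j\nabla S(t)\cdot x_j].$$
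As $\|\nabla S\|_1\le1$,
$$\|w\|_2^2\le\mathbb E^*\Big\|\sum_jw_j\varepsilon_jx_j\Big\|_\infty\le\delta\sqrt{2L}\,\|w\|_2.$$
By (1), $\sum_j\mathbb E\|x_j\|_\infty^4\le C\tau^4\delta^2$. These blocks therefore contribute at most $C\delta^2(L\beta^{-2}+\tau^4\beta^{-4})$ to the variance.

*Blocks $j>N$.* Replacing $Y_j$ by zero multiplies each $1/\hat\sigma_s$ by a number in $[1,1+\tau^4/N_0]$. The change in $\tilde F(z)$ is at most $\tau^4\mathbb E^*\|t\|_\infty/(N_0\beta)$. By (1),
$$\mathbb E\big(\mathbb E^*\|t\|_\infty\big)^2\le2L\sum_j\mathbb E\|x_j\|_\infty^2\le CL\tau^4.$$
These blocks contribute at most $CL\tau^{12}/(N_0\beta^2)\le CL\tau^4\delta^2\beta^{-2}$.

Together, the two bounds give $\operatorname{Var}\tilde F(z)\le C\rho^2\epsilon^{-4}$. Choose at most $1/\epsilon$ points that divide the continuous distribution $\mathbb E\tilde F$ into pieces of mass at most $\epsilon$. By monotonicity,
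$$\mathbb E\sup_z|\tilde F(z)-\mathbb E\tilde F(z)|\le\epsilon+C\rho\,\epsilon^{-5/2}\le C\epsilon.$$
Combining this with (A4) proves (A3). ∎

### Appendix A.4. Proof of Theorem 3

Put $r_n=k^{-1/2}+\eta\sqrt L$, which tends to zero. By the Dvoretzky–Kiefer–Wolfowitz inequality, $(B+1)^{-1}\sum_b\ell((z-S^b)/\eta)$ is uniformly within $O_p(B^{-1/2})$ of $\hat F(z)$. Hence
$$\hat F(\hat c)=1-\alpha+o_p(1).\tag{A5}$$
On $\mathcal E$ we have $\max_s\sum_jx_{js}^2\le1+Cr_n$. Hoeffding's inequality, a union bound, (2) and (A5) then give
$$\hat c\le\sqrt{2\log q}+O_p(1+r_n\sqrt L).\tag{A6}$$

Fix $s$ with $|d_s|=\|d\|_\infty$. The variable $N^{-1/2}\sum_{j\le N}a_jY_{js}/\omega_s$ has variance at most $6$ and mean $\lambda=\sqrt N\,\mathbb Ea\,\mathbb EY_{1s}/\omega_s$.

If $|\mu_s|>1$, Lemma A4(b) gives $|\lambda|\ge c\sqrt N\ge2\sqrt L$ for large $n$, because $L/N\le\eta^2L\to0$. Otherwise, $\mu_s=v_sd_s/\sqrt J$ and Lemma A4(a) give
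$$|\lambda|=\{1+O(1/k)\}\frac{|d_s|}{\sqrt{1+d_s^2/J}}+o(1).$$
The fraction increases with $|d_s|$. In both cases, therefore, $|\lambda|\ge\min(|d_s|,2\sqrt L)-C(1+r_n\sqrt L)$. Lemma A4(c) and (2) imply
$$T\ge\min(\|d\|_\infty,2\sqrt L)-O_p(1+r_n\sqrt L).$$
Finally, $2\sqrt L-\sqrt{2\log q}\ge\sqrt L/2$ and $1+r_n\sqrt L=o(\sqrt L)$. The hypothesis and (A6) thus give $\mathbb P(T\ge\hat c)\to1$. ∎

### Appendix A.5. Proof of Theorem 4

Constants in this proof may also depend on the bounds for $n_1/n_2$. We use five facts.

**(F1)** [8, Theorem 1] Let $\xi_j\in\mathbb R^q$ be independent and centered, with $\|\xi_j\|_\infty\le M$. Suppose that their sum has unit coordinate variances. Its distance over rectangles from the centered Gaussian vector with the same covariance is at most $CM\log^{3/2}(eq)$.

**(F2)** [2, Lemma 3.1] Consider two centered Gaussian vectors with variances bounded away from zero and infinity, whose covariances differ entrywise by at most $D$. The Kolmogorov distance between their maximum norms is at most $CD^{1/3}\{1\vee\log(2q/D)\}^{2/3}$.

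**(F3)** [21, Theorem 3] The maximum norm of a centered Gaussian vector in $\mathbb R^q$ with unit variances has a $C\sqrt L$-Lipschitz distribution function.

**(F4)** [1, Lemma A5 and Theorem 2] Under the present assumptions, $\max_{s,s'}|\hat V_{ss'}-V_{ss'}|=O_p(\sqrt{L^3/n})$. Under $H_0$, the size of $\phi_\alpha^{\rm ZJ}$ tends to $\alpha$.

**(F5)** For $O(n)$ independent centered vectors with $\sum_j\operatorname{Var}\xi_{js}\le\sigma^2$ and $\|\xi_{js}\|_{\psi_1}\le M$,
$$\mathbb E\Big\|\sum_j\xi_j\Big\|_\infty\le C(\sigma\sqrt L+ML\log n).$$
This follows from the moment form of Bernstein's inequality. Indeed, splitting at $4M\log n$ gives, for integers $r\ge2$,
$$\mathbb E|\xi_{js}|^r\le(4M\log n)^{r-2}\mathbb E\xi_{js}^2+2\,r!\,(2M)^rn^{-2}.$$

Along subsequences with $\|d\|_\infty\ge2\sqrt L$, the first claim follows from Theorem 3. We may therefore assume $\|d\|_\infty<2\sqrt L$, so that $\|\mu\|_\infty^2=O(L/J)$. The hypotheses give
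$$1/k+L/J+\sqrt{L^3/n}=o(L^{-2}),\qquad r_n=o(1/L),\qquad\eta L=o(L^{-1/2}),\qquad\rho\to0.$$

*Step 1: critical values.* Let $Z\sim N(0,\Gamma)$, where $\Gamma$ is the correlation matrix of $V$. Let $F_Z$ be the distribution function of $\|Z\|_\infty$. The vector with coordinates
$$\sum_{j\le N}\frac{\varepsilon_ja_jY_{js}}{\omega_s\sqrt{N\,\mathbb Ea^2}}$$
satisfies (F1) with $M=C\delta$. By Lemma A4(a), its covariance is $\Gamma+o(L^{-2})$ entrywise. By (F1) and (F2), the distribution function of its maximum norm is uniformly within $o(1)$ of $F_Z$.

Lemmas A1 and A4(c), together with (2), show that this norm differs from $T^1$ by $O_p(r_n\sqrt L)=o_p(L^{-1/2})$. Facts (F3) and (A3) then give $\sup_z|\hat F(z)-F_Z(z)|=o_p(1)$. By (A5), $F_Z(\hat c)\to1-\alpha$ in probability.

The bootstrap vector of [1] is conditionally Gaussian, with covariance $\Gamma+o_p(L^{-2})$ by (F4). Thus (F2) and the Dvoretzky–Kiefer–Wolfowitz inequality give $F_Z(\hat t_{\alpha'})\to1-\alpha'$ in probability. By (F3),
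$$\mathbb P\big(\hat t_{\alpha'}-\hat c\ge c(\alpha-\alpha')/\sqrt L\big)\to1.\tag{A7}$$

*Step 2: block averages.* Put
$$A=N^{-1/2}\sum_{j\le N}(W_j-\mu),\qquad\Pi=\sqrt n\sum_\gamma(-1)^{\gamma-1}\frac m{n_\gamma}\sum_{i\le n_\gamma}g_\gamma(X_{\gamma,i}).$$
By (A2), $A-\Pi$ is the sum of $N^{-1/2}\sum_{j\le N}R_j$ and a linear combination of the $g_\gamma(X_{\gamma,i})$. The coefficients are $O(n^{-1/2}/k)$ within the first $N$ blocks, and $O(n^{-1/2})$ for the remaining $O(n/k)$ observations. Both parts have coordinate variances $O(1/k)$. By (F5),
$$\mathbb E\|A-\Pi\|_\infty\le C\big(\sqrt{L/k}+L\log n/\sqrt N\big)=o(L^{-1/2}).$$

Averaging over permutations within each sample leaves $\Pi$ unchanged and turns $A$ into $\sqrt{Nn/J}\,(\hat\Delta-\Delta)$. Jensen's inequality therefore gives
$$\mathbb E\big\|A-\sqrt{Nn/J}\,(\hat\Delta-\Delta)\big\|_\infty=o(L^{-1/2}).$$
By (F5), $\|A\|_\infty=O_p(\sqrt L)$, and hence $\|\sqrt n\,\hat\Delta\|_\infty=O_p(\sqrt L)$. Lemma A4(a) and (F5), applied after centering, also give $\|N^{-1/2}\sum_{j\le N}(W_j-Y_j)\|_\infty=o_p(L^{-1/2})$. Since $N/J=1+O(1/k)$, we conclude that
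$$\Big\|N^{-1/2}\sum_{j\le N}Y_j-\sqrt n\,\hat\Delta\Big\|_\infty=o_p(L^{-1/2}).\tag{A8}$$

*Step 3: weights.* Let $s_*$ be the first coordinate attaining $T^{\rm ZJ}$. It does not depend on the weights. Put
$$M_*=N^{-1/2}\sum_{j\le N}Y_{js_*}/\hat\sigma_{s_*}.$$
Both $\hat\sigma_s$ and $\hat V_{ss}^{1/2}$ equal $v_s\{1+o_p(1/L)\}$ uniformly in $s$. Hence (A8) gives $|M_*|=T^{\rm ZJ}+o_p(L^{-1/2})$.

Given the data, $\sum_jx_{js_*}$ has mean $M_*\mathbb Ea=M_*+O_p(\sqrt L/k)$ and variance
$$\operatorname{Var}(a)\sum_{j\le N}\frac{Y_{js_*}^2}{N\hat\sigma_{s_*}^2}=O_p(k^{-1/2})=o_p(1/L).$$
Here we used Lemma A1, Lemma A4(c) and $|a_j|\ge1$. Chebyshev's inequality and (2) yield $T\ge T^{\rm ZJ}-o_p(L^{-1/2})$. Together with (A7), this proves the first claim.

Under $H_0$, the first claim and (F4) give
$$\limsup\mathbb P(\phi_\alpha^{\rm ZJ}=1,\ \phi_\alpha=0)\le\alpha-\alpha'.$$
Let $\alpha'\uparrow\alpha$. Both tests have limiting size $\alpha$, so the probability of the opposite disagreement also tends to zero. ∎

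## References

1. Zhang, M.; Jin, L. High-dimensional U-statistics type hypothesis testing via jackknife pseudo-values with multiplier bootstrap. *Mathematics* **2024**, *12*, 3837.
2. Chernozhukov, V.; Chetverikov, D.; Kato, K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Stat.* **2013**, *41*, 2786–2819.
3. Chen, X. Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. *Ann. Stat.* **2018**, *46*, 642–678.
4. Chen, X.; Kato, K. Jackknife multiplier bootstrap: Finite sample approximations to the U-process supremum with applications. *Probab. Theory Relat. Fields* **2020**, *176*, 1097–1163.
5. Deng, H.; Zhang, C.-H. Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *Ann. Stat.* **2020**, *48*, 3643–3671.
6. Chernozhukov, V.; Chetverikov, D.; Kato, K.; Koike, Y. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Stat.* **2022**, *50*, 2562–2586.
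7. Lopes, M.E.; Masini, R. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. *arXiv* **2026**, arXiv:2611.17923.
8. Chernozhukov, V.; Chetverikov, D.; Kato, K.; Koike, Y. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. *arXiv* **2026**, arXiv:2611.21474 (version of 12 December 2026).
9. Chernozhukov, V.; Chetverikov, D.; Kato, K.; Koike, Y. High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. *arXiv* **2026**, arXiv:2612.39623.
10. Das, D. High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. *arXiv* **2026**, arXiv:2612.33613.
11. Wu, W.; Guo, X.; Zhou, W.-X. Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. *arXiv* **2026**, arXiv:2612.20356.
12. Arlot, S.; Blanchard, G.; Roquain, E. Some nonasymptotic results on resampling in high dimension, II: Multiple tests. *Ann. Stat.* **2010**, *38*, 83–99.
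13. Kim, I.; Ramdas, A. Dimension-agnostic inference using cross U-statistics. *Bernoulli* **2024**, *30*, 683–711.
14. Klartag, B.; Sodin, S. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* **2012**, *56*, 403–419.
15. Csörgő, M.; Nasari, M.M. Inference from small and big data sets with error rates. *Electron. J. Stat.* **2015**, *9*, 535–566. See also *Pivotal quantities with arbitrary small skewness*, arXiv:1605.05985.
16. Puchkin, N.; Ulyanov, V. Inference via randomized test statistics. *arXiv* **2021**, arXiv:2112.06583.
17. Chatterjee, S. A simple invariance theorem. *arXiv* **2005**, arXiv:math/0508213.
18. Blom, G. Some properties of incomplete U-statistics. *Biometrika* **1976**, *63*, 573–580.
19. Beran, R. Prepivoting test statistics: A bootstrap view of asymptotic refinements. *J. Am. Stat. Assoc.* **1988**, *83*, 687–697.
20. Wang, Q. Limit theorems for self-normalized large deviation. *Electron. J. Probab.* **2005**, *10*, 1260–1285.
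21. Chernozhukov, V.; Chetverikov, D.; Kato, K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* **2015**, *162*, 47–70.
22. O'Donnell, R.; Servedio, R.A.; Tan, L.-Y. Fooling polytopes. *J. ACM* **2022**, *69*, Article 9.
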